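# Lower Bounds for Consistent $k$-Center Clustering with Optimal Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

How good can a $k$-center solution be if every deleted center must be replaced by a single new one? Forster and Skarlatos [SODA '25] showed that this optimal recourse of $1$ permits a $6$-approximation under point deletions, and a $50$-approximation under insertions and deletions. To our knowledge, no lower bound above the static barrier of $2$ was known for general polynomial-time algorithms.

We prove that, unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time decremental algorithm with worst-case recourse $1$ has approximation ratio below $4$. This holds even if the optimal radius is known and never changes, and even with $k^{1-\varepsilon}$ additional centers. When the radius is known, a simple decremental algorithm attains $4$, so the bound is tight in that case. We also prove a lower bound of $3$ that needs no complexity assumption and no limit on the running time. It rises to $4$ if the optimum may place its centers anywhere in the metric space. All our lower bounds use an adaptive adversary and carry over to the fully dynamic setting.

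## 1 Introduction

In the *$k$-center clustering problem* we choose $k$ centers from a set $P$ of points in a metric space. The aim is to minimize the largest distance from a point to its nearest center. The static problem is well understood: ratio $2$ is achievable in polynomial time [Gon85, HS86], and any smaller ratio is NP-hard [HN79].

In *consistent* clustering [LV17] the point set changes over time, and the centers should change as little as possible. The number of centers swapped after an update is the *recourse*. Since a deleted center has to be replaced, the smallest possible worst-case recourse is $1$. This paper studies how much approximation quality must be given up to reach that value.

### 1.1 Related Work

Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [ŁHG+24] obtained a fully dynamic constant-factor approximation with one swap per insertion and two per deletion. Forster and Skarlatos removed the second swap.

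**Theorem 1.1 ([FS25]).** *There are deterministic polynomial-time $k$-center algorithms with worst-case recourse $1$ and approximation ratio:*

- *$50$ in the fully dynamic setting;*
- *$6$ in the decremental setting, and $6$ in the incremental setting.*

Grilnberger and Skarlatos later improved the fully dynamic update time [GS26a] and the incremental ratio [GS26b].

Less is known about lower bounds. In the incremental setting, a ratio below $\sqrt2$ requires worst-case recourse $k$ [GS26b]. Kozma [Koz26] showed that centers chosen irrevocably one at a time cannot beat ratio $2$, regardless of running time. His bound transfers to decremental algorithms with recourse $1$ if we add remote dummy points and delete them one by one. The lower bounds of Bateni et al. [BEF+23] concern algorithms that make few distance queries, and do not apply when all distances can be read.

**Motivation and Open Question.** The best polynomial-time ratio with recourse $1$ is the subject of [GS26b] in the incremental setting. With deletions, the results above leave open that optimal recourse costs nothing at all.

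> *Can a polynomial-time algorithm with worst-case recourse $1$ match the static ratio of $2$ under point deletions?*

### 1.2 Our Contributions

Our main result is that, unless $\mathsf P=\mathsf{NP}$, the ratio must at least double. We write $R^*$ for the current optimal radius with $k$ centers.

**Theorem 1.2.** *Unless $\mathsf P=\mathsf{NP}$, no deterministic decremental algorithm with polynomial preprocessing and update time and worst-case recourse $1$ always maintains a solution of cost less than $4R^*$. This holds even if all of the following apply:*

- *The adversary deletes only current centers.*
- *All nonzero distances lie in $\{1,2,3,4\}$, and it is promised that $R^*=1$ at all times.*
- *The algorithm may use $k+k^{1-\varepsilon}$ centers, for any fixed $\varepsilon\in(0,1]$.*

*Unless $\mathsf{NP}=\mathsf{RP}$, the same holds for randomized algorithms that succeed on the whole update sequence with probability at least $2/3$ against an adaptive adversary.*

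Part of this loss persists with unlimited computation. Let $R^\circ\le R^*$ be the optimal radius when centers may be arbitrary points of the metric space.

**Theorem 1.3.** *There is a constant $\varepsilon_0>0$ with the following property. Consider any decremental algorithm, of any running time, that has worst-case recourse $1$ and uses at most $(1+\varepsilon_0)k$ centers from $P$. For infinitely many $k$:*

- *There is an instance on which an adaptive adversary forces cost at least $3$ at a moment when $R^*=1$.*
- *There is an instance on which an adaptive adversary forces cost $4$ at a moment when $R^\circ=1$.*

The constant $4$ cannot be raised for decremental algorithms that are told the relevant radius.

**Theorem 1.4.** *There is a deterministic polynomial-time decremental algorithm that, given a radius $R>0$ in advance, maintains $k$ centers such that:*

- *The cost is at most $4R$ whenever $R^\circ\le R$, and in particular whenever $R^*\le R$.*
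- *The worst-case recourse is $1$.*

**Comparison with Theorem 1.1.** Assuming $\mathsf P\ne\mathsf{NP}$, neither the decremental ratio $6$ nor the fully dynamic ratio $50$ can be brought below $4$. Because only centers are deleted in Theorem 1.2, unlimited recourse on all other updates would not help. The best deterministic polynomial-time decremental ratio is therefore exactly $4$ for a known radius, and lies in $[4,6]$ in general. We do not close this last gap. Our lower bounds also say nothing about insertion-only algorithms, or about algorithms that make two swaps when a center is deleted.

### 1.3 Structure of the Paper

Section 2 explains the ideas and Section 3 fixes notation. Section 4 analyzes a game that underlies both lower bounds. Sections 5, 6, and 7 prove Theorems 1.2, 1.3, and 1.4, respectively.

## 2 Technical Overview

**Radius and diameter.** If the adversary keeps deleting the center of a cluster, the algorithm may end up with a center on its boundary. The relevant quantity is then the diameter of the cluster, which for a $2$-approximation can be $4R^*$. However, an algorithm need not maintain any clusters, and its centers may be compatible with many clusterings at once. Our main task is to force it to reveal one.

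**Forcing a decision.** We represent a Boolean variable by an $m\times m$ grid, in which a center serves its row and its column. Occupying all rows means *true*, and occupying all columns means *false*. With $m$ centers on a diagonal, the algorithm can do both. Now suppose that a diagonal center is deleted. No other point lies on both its row and its column, so one replacement cannot restore both sides, and the variable acquires a value.

Once every variable has a value, the adversary looks for a violated clause and deletes the centers that serve it. We arrange that each of these deletions creates an urgent need inside a grid. The algorithm must spend its only replacement there, and the clause ends up unserved.

**Keeping the optimum small.** The optimal solution uses a *hub* for every true row or column. The algorithm can choose hubs too, and deleting them could increase the optimum. We therefore take many copies of the construction and add enough to $k$ to pay for one entire copy. The algorithm cannot put a spare center in every copy. The adversary attacks a copy that has none, and recourse $1$ prevents any from moving in.

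**Removing the complexity assumption.** For Theorem 1.3, the adversary first forces many variables to take values. It then deletes a few clause points, so that the only satisfying assignment disagrees with many of these values. The algorithm gets too few swaps to revise them.

## 3 Preliminaries

The input is a set $P$ in a metric space $(\mathcal X,\operatorname{dist})$ and an integer $k$. The *cost* of a set $S$ is $\max_{p\in P}\operatorname{dist}(p,S)$. The values $R^*$ and $R^\circ$ are the minimum costs of at most $k$ points from $P$ and from $\mathcal X$, respectively. Deleting a point does not change the other distances. The adversary sees the current centers before it chooses an update.

An algorithm with budget $k'\ge k$ maintains a set $S\subseteq P$ of size $k'$. It has *recourse $1$* if every update adds at most one point to $S$. In particular, when a center is deleted, all other centers stay. Our instances always have $|P|>k'$.

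Requiring exactly $k'$ centers loses nothing. If an algorithm uses fewer, we maintain a superset of size $k'$. After an update we add its new center if necessary, and then add or remove a padding point to restore the size. At most one point is added in total.

**Definition 3.1.** A CNF formula is *linear* if every clause has one to three literals on distinct variables, and any two clauses share at most one variable.

**Lemma 3.2.** *Satisfiability of linear formulas is NP-hard.*

*Proof.* We use the standard splitting of occurrences [Tov84]. In a 3-CNF formula whose clauses have distinct variables, replace each variable $x$ with $d$ occurrences by $\max(d,3)$ new variables $x_i$. Use a different one for each occurrence, and add the clauses $\neg x_i\vee x_{i+1}$ cyclically. The new formula is equisatisfiable and linear. ∎

## 4 The Replacement Game

In this section we define a game for a linear formula, and show that a player who survives reveals a satisfying assignment. The game resembles the eviction model of eternal domination (see [KM14]). Here, however, an attacked point disappears for good, and its replacement may be placed anywhere.

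### 4.1 The Board and the Rules

Let $\varphi$ be a linear formula with $n$ variables and $\mu$ clauses. Set
$$q=16,\qquad t=q\mu,\qquad s=2t+2,\qquad m=5ns.$$

Each variable has a *block* with two *sides*, consisting of $m$ *rows* and $m$ *columns*. Rows and columns are called *lines*. On each side, $t$ lines are *ports*, indexed by the pairs $(C,a)$ where $C$ is a clause and $1\le a\le q$. The other lines are *plain*. The *board* of $\varphi$ has three kinds of points:

- For each row $i$ and column $j$ of the same block, not both ports, a *grid point* $\langle i,j\rangle=\langle j,i\rangle$ lies on $i$ and $j$.
- For each pair $(C,a)$ there is a *clause point* $e_{C,a}$. For each variable $x$ of $C$, it lies on one port $(C,a)$ of the block of $x$. This port is the row if $x$ occurs positively, and the column otherwise.
- Each line has a *hub*, which lies on that line only.

Grid points and clause points are *clients*. Grid points and hubs are *local*, as their lines belong to one block. We repeatedly use the following facts.

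- Two distinct lines have at most one common point. Two lines on the same side of a block have none.
- Every point on a plain line is local, and a port carries at most one clause point.
- A clause point lies on at most one line of each block.

A *position* specifies which points are still present, and a set $T$ of present points called centers. A line is *occupied* if a center lies on it, and *vacant* otherwise. A present client is *stranded* if all its lines are vacant.

In each round the adversary deletes a center. The player then adds at most one present point to $T$, called the *reply*. The adversary *wins* if a client is stranded at the start or at the end of a round.

A line is *fresh* if it is plain and none of its grid points has been deleted. A center is *lone* if it is a grid point whose two lines are fresh and carry no other center. A block is *decided* if it has a vacant plain line.

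A *starting position* satisfies three conditions:

- $|T|\le nm$.
- Each block has lost at most one grid point, and both lines of that point are plain.
- For each clause, either all $q$ of its points are present, in which case it is *live*, or none is.

**Theorem 4.1.** *From any starting position, a polynomial-time adversary either wins or finds an assignment $\sigma$ satisfying all live clauses. In the second case, the starting position had the following properties:*

1. *It had exactly $nm$ centers.*
2. *Every block was decided or had a lone center.*
3. *If the block of $x$ had a vacant plain column, then $\sigma(x)$ is true. If it had a vacant plain row, then $\sigma(x)$ is false.*

### 4.2 Auxiliary Results

Call a position *tame* if $|T|\le nm$ and, in every block, the deleted grid points number at most $t+2$, lie only on plain lines, and pairwise share no line. In a tame position, each side of each block has at least $m-s$ fresh lines.

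**Lemma 4.2.** *Consider a tame position with no stranded client. If all fresh lines of a block are occupied, then the block has a lone center.*

*Proof.* A fresh row and a fresh column of a block meet in a present grid point. Hence in every block, all fresh rows or all fresh columns are occupied. Every block thus has at least $m-s$ local centers. Since $|T|\le nm$, every block has at most $m+(n-1)s$ of them.

In the given block, let each fresh line split one unit of charge equally among its centers, all of which are local. A center that is not lone receives at most $3/2$. If no center is lone, then
$$2(m-s)\le \tfrac32\bigl(m+(n-1)s\bigr).$$
This gives $m\le(3n+1)s$, contradicting $m=5ns$. ∎

**Lemma 4.3.** *If a decided block in a tame position has vacant lines on both sides, then the adversary wins within one round.*

*Proof.* Assume that no client is stranded. By symmetry, let $j$ be a vacant plain column, and let $i$ be a vacant row. Then $\langle i,j\rangle$ must have been deleted. By tameness, $i$ is plain and is the only vacant row. The same argument shows that $j$ is the only vacant column. Neither line is fresh, so Lemma 4.2 gives a lone center $\langle i',j'\rangle$.

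The adversary deletes this center. The clients $\langle i,j'\rangle$ and $\langle i',j\rangle$ are present, and all their lines are now vacant. To save both, the reply must lie on one of $i,j'$ and on one of $i',j$. The only such points are $\langle i,j\rangle$ and $\langle i',j'\rangle$, and both are deleted. ∎

A tame position is *settled* if every block is decided and has one fully occupied side. The lines of that side are *true*, and the lines of the other side are *false*. A settled position defines an assignment, in which a variable is true exactly when its rows are true.

**Lemma 4.4 (Settling Operation).** *Consider a tame position in which each block has lost at most $t+1$ grid points. The adversary can either win, or reach a settled position by deleting one lone center in each undecided block. In the latter case, each reply is a local point of the block in which the deletion occurred.*

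*Proof.* The adversary applies Lemma 4.3 whenever possible. Otherwise, unless it has already won, it takes an undecided block and deletes a lone center $\langle i,j\rangle$, which exists by Lemma 4.2. The position stays tame.

No reply lies on both $i$ and $j$, so the block becomes decided. If neither line is reoccupied, then Lemma 4.3 applies. Otherwise the reply lies on a plain line of this block, so it is local and affects no other block. Repeating this step for every undecided block proves the claim. ∎

**Lemma 4.5.** *In a settled position, either the adversary wins within one round, or $|T|=nm$ and the following properties hold:*

- *$P_1$. Every center lies on a true line.*
- *$P_2$. Every true line carries at most one local center.*
- *$P_3$. Every clause point in $T$ is the only center on some true line.*

*Proof.* Suppose first that some $c\in T$ is the only center on each of two true lines $\ell,\ell'$. These lines belong to different blocks, so $c$ is a clause point and both lines are ports. Let $v,v'$ be vacant plain lines of the respective blocks. By tameness, $\langle\ell,v\rangle$ and $\langle\ell',v'\rangle$ are present.

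The adversary deletes $c$. A reply that saves both clients has lines in two blocks. It must therefore be a clause point on $\ell$ and $\ell'$. Only $c$ was such a point, so the adversary wins.

Suppose now that no such $c$ exists. Map each true line to a local center on it if there is one, and otherwise to its unique center, which is a clause point. A local point lies on at most one true line, so by our assumption the map is injective. There are $nm$ true lines and at most $nm$ centers. Hence the map is a bijection, which gives $|T|=nm$ and all three properties. ∎

### 4.3 The Adversary and the Proof of Theorem 4.1

The adversary works in three stages and stops as soon as it wins. After each Settling Operation it applies Lemma 4.5. We may therefore assume that $|T|=nm$ and $P_1$–$P_3$ hold at those moments.

**Stage 1: Reading an assignment.** The adversary performs the Settling Operation and obtains an assignment $\sigma$. If $\sigma$ satisfies all live clauses, the adversary outputs it. Property 1 then holds because $|T|$ never increases. Property 2 follows from Lemma 4.2. Property 3 holds because the operation does not affect blocks that were already decided.

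Otherwise, fix a violated live clause $C$, and let $X$ be the set of its at most three blocks. All lines of the points $e_{C,a}$ are false. We show that the adversary wins.

**Stage 2: Removing interfering clause points.** Suppose that a clause point $f\in T$ lies on a false line of a block in $X$. By $P_1$, it belongs to a clause other than $C$. By $P_3$, it is the only center on a true port $\ell$ of some other block $w$. Since $\varphi$ is linear, $w\notin X$.

The adversary deletes $f$. Let $v$ be a vacant plain line of $w$. The reply must save $\langle\ell,v\rangle$, so it lies on $\ell$ or $v$. As $f$ was the only clause point on $\ell$, the reply is a local point of $w$. The adversary now performs the Settling Operation. Only $w$ can be undecided, so the blocks in $X$ keep their vacant plain lines and their values, and lose no grid points.

The adversary repeats this step while such a point $f$ exists. No reply is a clause point, so there are at most $t$ repetitions. Including Stage 1, there are at most $t+1$ Settling Operations, and hence the hypothesis of Lemma 4.4 holds each time. At the end:

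- The position is settled, and all $q$ points of $C$ are present.
- Each block in $X$ has lost at most two grid points.
- Every center on a false line of a block in $X$ is a grid point. Hubs are excluded by $P_1$.

**Stage 3: Stranding a clause point.** Consider a block $x\in X$. To simplify notation, we call its true lines rows and its false lines columns. Let $u_x\ge1$ be the number of vacant columns, and put $b_x=\max(1,u_x-2)$. Note that $u_x\le3b_x$.

Let $d(\ell)$ be the number of centers on column $\ell$ at the start of this stage. Call $\ell$ *bad* if $d(\ell)>b_x$, or if it carries a center whose row is plain but not fresh.

**Claim 4.6.** *Each block in $X$ has at most five bad columns.*

*Proof.* By $P_2$, the $m$ columns carry at most $m$ centers in total. Therefore
$$\sum_{\ell:\,d(\ell)\ge1}\bigl(d(\ell)-1\bigr)\le u_x\le 3b_x,$$
and at most three columns have $d(\ell)>b_x$. Moreover, at most two plain rows are not fresh, and each carries just one center by $P_2$. ∎

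Since $q=16>3\cdot5$, some point $e=e_{C,a}$ lies on no bad column. Let $\ell_x$ be its port in block $x$. Each center on $\ell_x$ lies on a plain row, because two ports share no grid point. This row is fresh, and by $P_2$ it carries no other center.

The adversary handles the blocks of $X$ in turn. In block $x$, it deletes the $d(\ell_x)$ centers on $\ell_x$ one at a time.

**Claim 4.7.** *Unless the adversary wins during these rounds, no reply lies on a line of $e$. Moreover, while a block is handled, only the last reply can be a clause point.*

*Proof.* We use induction over the blocks. Before $x$ is handled, at most two replies of this stage have touched its lines. They are clause points other than $e$, so each lies on at most one line of $x$, which is a port other than $\ell_x$. Thus the centers on $\ell_x$ and on the plain lines of $x$ are unchanged. At least $u_x-2$ columns are still vacant, and so is at least one plain column. Hence at least $b_x$ columns are vacant.

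Let $d=d(\ell_x)\le b_x$. If $d=0$, there is nothing to prove. Otherwise let $\langle i_1,\ell_x\rangle,\dots,\langle i_d,\ell_x\rangle$ be the centers on $\ell_x$. Consider the $j$-th deletion, and assume inductively that the earlier replies lie on $i_1,\dots,i_{j-1}$. The deletion makes $i_j$ vacant. Each earlier reply occupied at most one column, so at least $d-j+1$ columns other than $\ell_x$ are vacant. Their grid points on $i_j$ are present, because $i_j$ was fresh.

- If $j<d$, there are at least two such columns. No point lies on two columns of a block, so the reply must lie on $i_j$. In particular, it is local.
- If $j=d$, there is such a column $v$, and the reply must lie on $i_j$ or $v$.

The only common point of $i_j$ and $\ell_x$ has just been deleted, and $v$ and $\ell_x$ have no common point. So the reply does not lie on $\ell_x$, and in particular it is not $e$. It also does not lie on $\ell_y$ for another $y\in X$, since $e$ is the only point on $\ell_y$ with a line in block $x$. ∎

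Once all blocks of $X$ have been handled, every line of $e$ is vacant, and the adversary wins. Each round deletes a point and each choice takes polynomial time. This completes the proof of Theorem 4.1. ∎

## 5 Lower Bound for Polynomial-Time Algorithms

In this section we embed the game in a metric space and prove Theorem 1.2.

### 5.1 The Instance

The instance $I(\varphi,L,N)$ consists of $N\ge2$ disjoint *components*. Each component contains $L$ disjoint boards of $\varphi$ and one further point, its *connector*. Let $W$ be the number of points in a component, and set
$$k=N(Lnm+1)+W.$$

Form a graph by joining every client to the hubs of its lines, and every connector to all hubs of its component. The connector plays the same role as in the usual reduction from set cover to dominating set. The distance between two points is the minimum of $4$ and their distance in this graph.

**Observation 5.1.** *Let $p$ be a stranded client. If the connector of its component is not a center, then $\operatorname{dist}(p,S)\ge3$. If, in addition, no hub of that component is a center, then $\operatorname{dist}(p,S)=4$.*

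*Proof.* The points within distance $2$ of $p$ are the connector and the points on the lines of $p$. The points at distance $3$ are the other hubs of the component. ∎

**Lemma 5.2.** *Suppose that every component, with at most one exception, satisfies the following:*

- *Its connector and hubs are present, and each block has lost at most one grid point.*
- *On each board, the clauses that still have a point are simultaneously satisfiable.*

*Then $R^*\le1$, and more than $N(Lnm+2)$ grid points are present.*

*Proof.* In a non-exceptional component, choose the connector, which covers all hubs at distance $1$. On each board, choose the $nm$ hubs of the true lines of a satisfying assignment. Every present client lies on one of these lines. In the exceptional component, choose all of its at most $W$ points. This uses at most $k$ centers.

A block starts with at least $m(m-t)\ge10m$ grid points. Hence at least $9(N-1)Lnm>N(Lnm+2)$ grid points remain. ∎

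### 5.2 Finishing the Proof of Theorem 1.2

Suppose that $\mathcal A$ is an algorithm of the kind excluded by the theorem, with budget $k'\le k+k^{1-\varepsilon}$. Given a linear formula $\varphi$, we run $\mathcal A$ on $I(\varphi,2,N)$ with $N=(8W)^{\lceil1/\varepsilon\rceil}$. This instance has polynomial size.

Since $k\le2NW$, we have $k^{1-\varepsilon}\le2WN^{1-\varepsilon}\le N/4$. Also $W\le N/8$, so $k'<N(2nm+2)$. Thus some component $K$ initially contains at most $2nm+1$ centers. We only ever delete centers of $K$, so this number never increases.

To *clean* $K$, we repeatedly delete a center that is a hub or the connector of $K$, until no such center exists. We begin by cleaning $K$. Afterwards one of its two boards has at most $nm$ centers and has lost no client. This is a starting position in which all clauses are live.

We run the adversary of Theorem 4.1 on this board, and clean $K$ after each of its deletions. Each cleaning step removes the center that $\mathcal A$ has just added. Thus a deletion and the subsequent cleaning add at most one center to the board, and together they form a legal round. The loss of hubs only restricts the player.

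Suppose that $\varphi$ is satisfiable. By Lemma 5.2, we have $R^*=1$ at all times, so $\mathcal A$ maintains cost less than $4$. By Observation 5.1 the adversary cannot win, and hence it outputs a satisfying assignment.

If $\varphi$ is unsatisfiable, no such assignment can be output. We therefore accept exactly when a satisfying assignment is found. In particular, we reject if $\mathcal A$ exceeds its time bound or makes an illegal move. There are at most $W$ deletions, so this decides satisfiability in polynomial time, and Lemma 3.2 gives $\mathsf P=\mathsf{NP}$.

If $\mathcal A$ is randomized, the same procedure has one-sided error and gives $\mathsf{NP}=\mathsf{RP}$. ∎

## 6 Unconditional Lower Bound

In this section we prove Theorem 1.3. The formula is now easy to solve, but the adversary selects its satisfying assignment after seeing the algorithm's choices.

### 6.1 The Instance and the Adversary

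Let $n=16q$. The formula $\varphi$ has the cyclic implications $\neg x_i\vee x_{i+1}$ on $x_1,\dots,x_n$, and the two unit clauses $x_1$ and $\neg x_1$. It is linear. Removing either unit clause leaves exactly one satisfying assignment, namely *all-true* or *all-false*.

We use $I(\varphi,L,N)$ with $L=40$ and any $N\ge2W$. Set $\varepsilon_0=1/(2Lnm+4)$, which is an absolute constant. Since $k\le N(Lnm+2)$, the budget of the algorithm satisfies
$$k'\le k+N/2\le NLnm+2N. \tag{1}$$

Call a block *jammed* if it is undecided and has no lone center. A block *refutes all-false* if it is jammed or has a vacant plain column. It *refutes all-true* if it is jammed or has a vacant plain row. The adversary starts with two phases.

**Phase A.** While some block is undecided, has a lone center, and has not yet lost a point, delete a lone center of that block.

**Phase B.** For each board, let its *target* be the one of the two assignments that more of its blocks refute at the end of Phase A, breaking ties arbitrarily. Then, on each board, delete the $q$ points of the unit clause that the target violates.

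After Phase B, the target of a board is the only assignment satisfying its live clauses. A *witness* is a block that refutes the target of its board.

### 6.2 Analysis of the Adversary

We make no assumption on the cost of the algorithm's solution during the two phases.

**Lemma 6.1.** *After Phase B, at least $5N$ boards contain a witness.*

*Proof.* Suppose that Phase A makes $h\le NLn$ deletions. At its end, every block that lost no point is decided or jammed.

In every other block, a deletion vacated two plain lines whose only common point is gone. To be undecided again, the block must have received at least two local centers. Only $h$ centers were added in total, so this happens in at most $h/2$ blocks. Hence at least $NLn/2$ blocks refute some assignment, and at least $NLn/4=4qNL$ blocks are witnesses.

Phase B deletes no grid point. During it, a witness can therefore be lost only if a center on one of its plain lines is added or removed. Such a center is local. Each of the $qNL$ deletions adds at most one center and removes at most one, so at least $2qNL$ witnesses survive. They lie on at least $2qNL/n=5N$ boards. ∎

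Call a board *weak* if it has fewer than $nm$ centers, or if it has exactly $nm$ centers and a witness. A weak board is in a starting position, and the second outcome of Theorem 4.1 is impossible there. Indeed, having fewer than $nm$ centers contradicts Property 1, and a witness contradicts Property 2 or Property 3. So the adversary wins on every weak board.

**Lemma 6.2.** *After Phase B, some component contains two weak boards, or a board with at most $nm-2$ centers.*

*Proof.* Suppose not. Then at most $N$ boards are weak. In particular, at most $N$ boards have fewer than $nm$ centers, and each of them is short by exactly one. By (1), at most $3N$ boards have more than $nm$ centers. By Lemma 6.1, at least $2N$ boards then have a witness and at most $nm$ centers. All of these are weak, a contradiction. ∎

### 6.3 Finishing the Proof of Theorem 1.3

Let $K$ be a component given by Lemma 6.2. If its connector is a center, the adversary deletes it. The replacement affects at most one board, so $K$ still contains a weak board.

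The adversary plays the strategy of Theorem 4.1 on that board. If the algorithm ever replies with the connector of $K$, the adversary deletes it and treats the next added center as the reply. The game ends with a stranded client, so the cost is at least $3$ by Observation 5.1. Outside $K$, only Phases A and B have deleted points. Lemma 5.2 therefore gives $R^*=1$, which proves the first statement.

For the second statement, keep the same metric space but let $P$ consist only of the clients. The analysis of the adversary is unchanged. No hub or connector can be a center, so the final cost is $4$. The solution in the proof of Lemma 5.2 is still available in $\mathcal X$, and hence $R^\circ=1$. ∎

## 7 Decremental Consistent $k$-Center Clustering with a Known Radius

We now prove Theorem 1.4. The algorithm combines the threshold method of [HS86] with replacement inside a cluster, as used in [FS25]. We assume $|P|>k$ initially. Once only $k$ points remain, all of them are centers and no further addition is needed.

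### 7.1 The Algorithm

The algorithm starts in *packing mode*. It greedily adds points at distance greater than $2R$ from $S$, until $|S|=k$ or no such point exists. It then calls the following operation.

**Freezing Operation.** If some point is at distance greater than $2R$ from $S$, do nothing. Otherwise, form clusters by assigning each point to a center within distance $2R$. Pad $S$ to size $k$, and switch permanently to *cluster mode*.

**Deletion in packing mode.** If the deleted point was a center, add a point at distance greater than $2R$ from the remaining centers, provided that one exists. In all cases, call the Freezing Operation.

**Deletion in cluster mode.** Remove the point from its cluster. If the cluster is now nonempty and has no center, make one of its points a center. Otherwise, if $|S|<k$, add an arbitrary non-center.

### 7.2 Analysis of the Algorithm

*Proof of Theorem 1.4.* Every step takes polynomial time. A center leaves $S$ only when it is deleted, and the size of $S$ is then restored to $k$. Hence the recourse is $1$.

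If the algorithm is in packing mode after preprocessing or an update, then $S$ and one further point form $k+1$ points with pairwise distances greater than $2R$. No ball of radius $R$ in $\mathcal X$ contains two of them, so $R^\circ>R$.

Thus whenever $R^\circ\le R$, the algorithm is in cluster mode. Every cluster then has diameter at most $4R$, and every nonempty cluster contains a center. The cost is therefore at most $4R$. ∎

If $R^*\le R$ holds initially, an algorithm with unlimited time can freeze an optimal clustering instead, and keep the cost at most $2R$. So the complexity assumption in Theorem 1.2 cannot be dropped under the promise made there.
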